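# Optimal multi-way join size estimation under local differential privacy in any number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketches can estimate the size of a two-table join under local differential privacy (LDP). For general joins, neither the best achievable error nor the value of interaction has been known. We determine both, up to logarithmic factors, for every connected natural join over a large domain in which no value is more frequent than the noise level. The optimal error of $r$-round protocols is governed by the least fractional vertex cover number of a subquery that lies within distance $r-1$ of every table. For example, a chain of $k$ tables needs exactly $\lceil k/2\rceil$ rounds. That many rounds are as good as unlimited interaction, and with fewer rounds no protocol does substantially better than answering zero. For larger frequencies we give a $(2k-1)$-round protocol that is optimal whenever some attribute occurs in exactly two tables. All lower bounds hold for fully interactive protocols.

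## I. Introduction

The size of a join measures how strongly several tables are related. It is needed to plan queries, to search for datasets and to price them. When each tuple belongs to a user who does not trust the server, the size has to be estimated under local differential privacy [2].

Zhang, Liu and Yin [1] proposed a one-round sketch for two tables, and a two-phase variant that separates frequent from infrequent values. They extended the one-round sketch to chains without an error analysis, and left general join graphs open. Their work raises two challenges.

**Challenge I: the errors of several sketches multiply.** A table with several join attributes has to share its counters among them. It is unclear how much of the resulting error is forced by privacy, and how this depends on the query.

**Challenge II: an extra phase lets users adapt to earlier answers.** To decide how many phases a query needs, one has to bound every adaptive strategy.

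**Main result.** Let $Q$ be a natural join of $k\ge2$ tables. Two tables are *adjacent* if they share an attribute, and we assume that this join graph is connected. Each table has its own $n$ users, with one tuple per user. An instance is *$\Delta$-bounded* if, in each table, each value of each attribute is held by at most $\Delta$ users. Its join size $J$ is then at most $n\Delta^{k-1}$.

Let $\mathrm{Err}_r$ be the least additive error that an $r$-round $\epsilon$-LDP protocol can guarantee, with probability $2/3$, on every $\Delta$-bounded instance. Put
$$t=\sqrt n/\epsilon,\qquad \kappa=n\Delta/t^2=\epsilon^2\Delta .$$
The *noise level* $t$ is the error of a single count under LDP.

**Definition 1.** A *cover* of a set $L$ of tables gives nonnegative weights to attributes so that each table of $L$ has total weight at least 1. A *packing* gives nonnegative weights to the tables of $L$ so that each attribute has total weight at most 1. By duality, the minimum cover and the maximum packing have the same weight $\tau(L)$. Define
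$$\tau_r=\min\Big\{2,\ \min\{\tau(L):\text{every table is within distance } r-1 \text{ of } L\}\Big\}.$$

**Theorem 1.** Fix $Q$. Let $n^{-1/2}\le\epsilon\le1$ and $\ln^2 n\le\Delta\le n$, and let the domain have size at least $n^4$.

(a) If $\Delta\le t$, then for every $r\ge1$,
$$\mathrm{Err}_r=\tilde\Theta\big(\min\{\,n\Delta^{k-1},\ t^k\kappa^{\tau_r/2}\,\}\big).$$

(b) If $\Delta\ge t$ and $r\ge 2k-1$, then
$$\mathrm{Err}_r=\tilde O\big(t\Delta^{k-1}+t\Delta^{k-2}\sqrt{nt}\big).$$
This is tight up to logarithmic factors if some attribute occurs in exactly two tables.

Hidden constants depend only on $Q$, and the tilde hides powers of $\log n$. The following table evaluates (a) at $\epsilon=1$ and $\Delta=\sqrt n$, ignoring logarithms.

| Query | Rounds | $\tau_r$ | $\mathrm{Err}_r/(n\Delta^{k-1})$ |
|---|---|---|---|
| All tables share a key | $r\ge1$ | $1$ | $n^{-1/4}$ |
| Chain, or cycle with $k\ge4$ | $r<k/2$ | $2$ | $1$ |
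| | $r\ge k/2$ | $1$ | $n^{-1/4}$ |
| Star with distinct keys, $k\ge3$ | $r=1$ | $2$ | $1$ |
| | $r\ge2$ | $1$ | $n^{-1/4}$ |
| Triangle | $r=1$ | $3/2$ | $n^{-1/8}$ |
| | $r\ge2$ | $1$ | $n^{-1/4}$ |

In particular, on chains of three or more tables without frequent values, no one-round sketch has a useful worst-case guarantee. This includes the extension in [1], which was tested on highly skewed data.

**Main idea.** The protocol spends $r-1$ rounds passing noisy frequency vectors towards a *core* $L$, and sketches the core in the last round. The lower bound shows that every protocol has a core. We expand its distinguishing advantage into terms that assign a round to each table. In each term, the tables that act no earlier than their neighbours form a set $L$ as in Definition 1, and a packing of $L$ bounds the term.

The contributions are as follows.

- **CoreSketch** attains the bound in (a) for every query and every $r$, with one short message per user (Section IV).
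- **CoreSketch+** separates frequent values and attains the bound in (b) (Section V).
- **Matching lower bounds**, the main technical contribution, hold even when users may answer in every round (Section VI).

## II. Related work

**Join size estimation.** Random-sign sketches originate in [3], and were extended to several tables in [4], [5] and to cyclic tensor networks in [6]. The fractional vertex cover number governs one-round parallel joins [7] and linear sketches for counting subgraphs of bounded-degree graphs [8]. Our last round uses the HyperCube hashing analysed in [7]. Our hard instances hide parities, as in [8], [9]. None of these works concerns privacy.

**Local differential privacy.** Quadratic statistics and power sums are studied in [10]–[14], and interaction is known to help for some of them [10], [12]. The related two-party communication problems are treated in [15], [16]. Joseph, Mao and Roth [17] proved a round hierarchy for pointer chasing, for protocols in which each user answers once.

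The closest algorithms count subgraphs under *edge* LDP, where each user is a publicly named vertex. Hu, Wang and Dong [18] pass noisy counts along acyclic patterns. Chen and Peng [19] obtain tight bounds for arbitrary patterns under unrestricted interaction. They combine a spanning tree, random signs on the remaining edges, and successive replacement of private factors by public ones. Our propagation phase and Section V use these same devices, with tuples in place of edges.

To our knowledge, no earlier work gives tight bounds for general joins under LDP, or determines their dependence on the number of rounds. Our key lemma reveals a random part of the input in the analysis. This idea is known as pinning [20], [21].

## III. Preliminaries

### A. Queries and networks

We ignore attributes that occur in only one table. We take $\Delta$ to be an integer, $n$ to be large, and the domain to be $[n^4]$. A larger domain can be publicly hashed into this one, with collision probability $o(1)$. *Negligible* means $n^{-\omega(1)}$.

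A *network* is a graph whose nodes are tables of tuples with real weights. Each tuple has a *key* for every incident edge. The *value* of the network is the sum, over all choices of one tuple per table that agree on every edge, of the product of their weights. If all weights are 1 and the key of an edge consists of the shared attributes, the join graph is a network of value $J$.

A table may also have *open* keys, which belong to no edge. A weighted table is $\Delta$-bounded if, for each of its keys, the tuples with any given value of that key have total absolute weight at most $\Delta$.

**Lemma 1.** Take a connected network of $d$ tables, each $\Delta$-bounded, whose open keys are split into two nonempty groups. Let $K(a,b)$ be its value when the groups are fixed to $a$ and $b$. Then $\|K\|_{\rm op}\le\Delta^d$.

*Proof.* Fix one open key and sum along a spanning tree rooted at its table. This bounds every absolute row sum and column sum of $K$ by $\Delta^d$. The Schur test gives the claim. ∎

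### B. Local differential privacy

In each round, all users simultaneously send finite, possibly empty, messages. A message may depend on public coins, on the earlier rounds, and on the user's own tuple and coins. The protocol is *$\epsilon$-LDP* if, for every value of the public coins, changing one tuple changes the probability of each transcript by a factor of at most $e^\epsilon$. This is required on all inputs, bounded or not.

Once the public coins are fixed, every possible transcript or prefix $\pi$ satisfies
$$\Pr[\pi\mid x_1,x_2,\dots]=\prod_iR_i(\pi,x_i),\qquad R_i(\pi,x)\le e^\epsilon R_i(\pi,x'). \tag{1}$$
Here $R_i$ is the probability that user $i$ sends its messages in $\pi$ when shown the others.

### C. Hadamard mechanism

We use a weighted form of the client of [1], [22]. Put $\epsilon'=\epsilon/(k+1)$ and $c_\epsilon=(e^{\epsilon'}+1)/(e^{\epsilon'}-1)$. User $i$ of a table has a key $a_i$ from a set of polynomial size. It also has a weight $w_{ij}$ for each of $m\le n$ *rows*, clipped to $[-1,1]$.

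To *report*, the user draws a uniform row $j$ and a uniform column $s_i$ of a Hadamard matrix. It sends their indices and a sign $y_i$ with mean $w_{ij}s_i(a_i)/c_\epsilon$. The server estimates $g_j(a)=\sum_{i:a_i=a}w_{ij}$ by
$$\hat g_j(a)=mc_\epsilon\sum_{i\text{ drew row }j}y_is_i(a).$$

**Lemma 2.** A report is $\epsilon'$-LDP. The vector $\hat g$ is unbiased, with covariance at most $O(mt^2)I$. For $m=1$ its entries are uncorrelated. With probability $1-O(1/n)$, we have $\|\hat g-g\|_\infty=O(\sqrt m\,t\log n)$.

*Proof.* The sign has mean at most $1/c_\epsilon$ in absolute value, which gives privacy. Since $\mathbb E[s_i(a)s_i(b)]=\mathbf 1\{a=b\}$, the contribution of each user is unbiased and has second moment matrix $mc_\epsilon^2I$. For $m=1$ its mean has at most one nonzero entry, so its covariance is diagonal. Its entries are at most $mc_\epsilon=O(\sqrt m\,t)$ in absolute value. Bernstein's inequality and a union bound give the last claim. ∎

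In both protocols below a user reports at most $k+1$ times, so both are $\epsilon$-LDP.

## IV. CoreSketch

### A. Phase 1: propagation

The input is a connected network of $d$ tables, each $\Delta$-bounded, together with a connected core $L$ and a number of rows $m$. Initially all rows carry the same weights. Set $\lambda=C(\Delta+\sqrt m\,t\log n)$ for a large constant $C$, and take a breadth-first forest rooted at $L$.

1. **Cut** every edge that is neither in the forest nor inside $L$. For each row, draw a public random function from keys to signs. Multiply the weight of each tuple at either end by the sign of its key, and delete the edge.
2. **Absorb** the tables outside $L$, deepest first, using one round per depth. Such a table reports on the key of its parent edge. Each tuple of the parent with key $a$ multiplies its row-$j$ weight by $\hat g_j(a)/\lambda$, and the child is deleted. If the child is a public table, use $\hat g=g$.
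3. **Abort** if any $|\hat g_j(a)|$ exceeds $\lambda$.

Absolute weights never increase, so all tables remain $\Delta$-bounded. By Lemma 2, the abort probability is $O(1/n)$.

### B. Phase 2: sketching the core

Here $m=1$, $\Delta\le t$, $\kappa\ge1$, and the tables of $L$ are pairwise adjacent. Let $\zeta$ be a minimum cover of $L$. For each attribute $A$ of $L$, draw a public random function $h_A$ into $\lceil\kappa^{\zeta_A}\rceil$ buckets. A *cell* is a choice of one bucket per attribute, so there are $O(\kappa^{\tau(L)})$ cells. For each edge $e$ inside $L$, draw a public random sign function $\xi_e$ on its keys.

**Client-side.** A user of table $v\in L$ multiplies its weight by the signs of its keys on all edges inside $L$. It then reports, using the buckets of its attributes as the key.

**Server-side.** Let $\hat g_v$ be the estimate from table $v$, and let $c_v$ be the restriction of a cell $c$ to the attributes of $v$. The server outputs $\lambda^{k-|L|}\,Est$, where
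$$Est=\sum_c\prod_{v\in L}\hat g_v(c_v).$$

**Example 1.** For $T_1(A)\Join T_2(A,B)\Join T_3(B,C)\Join T_4(C)$, take $L=\{T_2,T_3\}$. The end tables report in round 1. In round 2, the middle tables weight their tuples by the resulting estimates and sketch $B$ into $\lceil\kappa\rceil$ buckets.

### C. Analysis of estimation error

**Step 1. The error of propagation.** We analyse a slightly more general situation, which is needed again in Section V. Attach a real tensor $\phi$, the *anchor*, to the open keys of the network. One of these keys, the *exit*, belongs to a core table.

All other anchor edges are cut as above. On the anchor's side, a cut multiplies by the signs and sums out the index. In row $j$ this leaves a vector $\phi_j$ on the exit key.

Let $V$ be the initial value, including the anchor. Let $V'$ be $\lambda^{d-|L|}$ times the average over rows of the final value. Write $\|\phi\|$ for the Euclidean norm.

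**Lemma 3.** $\mathbb E[(V'-V)^2\mathbf 1\{\text{no abort}\}]=O\big(\|\phi\|^2\Delta^{2|L|}\lambda^{2(d-|L|)}/m\big)$.

*Proof.* Perform the cuts, and then the absorptions, one at a time, stopping at an abort. Track the row average of the value, multiplied by $\lambda$ for each absorbed table. We show that this is a martingale and bound its increments. Throughout, the network without the anchor stays connected, and cuts preserve the expected squared norm of the anchor.

A cut replaces $\operatorname{tr}M$ by $\xi^TM\xi$, independently in each row. Here $\xi$ is the vector of signs, and $M(a,b)$ is the value with the two keys of the edge fixed to $a$ and $b$. The change has mean zero and variance at most $2\|M\|_F^2$.

Let $\phi'$ be the current anchor. If the edge joins two tables, then $M=K\phi'$. If it is an anchor edge, then $M(a,\cdot)=K\phi'(a,\cdot)$. In both cases Lemma 1 applies to $K$, because the exit is never cut. So $\|M\|_F\le\Delta^d\|\phi'\|$, and the increment has variance $O(\Delta^{2d}\|\phi\|^2/m)$.

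The $(i+1)$-th absorption changes the tracked value by
$$\frac{\lambda^i}m\sum_j\langle\hat g_j-g_j,\ K_j\phi_j\rangle ,$$
where $K_j$ is the network of the remaining $d-i-1\ge|L|$ tables. By Lemmas 1 and 2, this has mean zero and variance $O(\lambda^{2i}t^2\Delta^{2(d-i-1)}\|\phi\|^2)$. Now use $t^2\le\lambda^2/m$ and $\Delta\le\lambda$. ∎

**Step 2. The error of the core sketch.**

**Lemma 4.** Fix weights in $[-1,1]$ on a $\Delta$-bounded instance, and let $V_L$ be the value of the core. Then $\mathbb E(Est-V_L)^2=O(t^{2|L|}\kappa^{\tau(L)})$.

*Proof.* Let $n_v(c)$ be the number of users of $v$ hashed to $c_v$. For every cell $c$ and every $S\subseteq L$,
$$\mathbb E\prod_{v\in S}n_v(c)=O\big((t^2/\Delta)^{|S|}\big). \tag{2}$$
To see this, choose one user from each table of $S$ in turn. Only $O(\Delta)$ users share an attribute value with an earlier choice. Every other user lands in $c_v$ with probability at most $1/\kappa$, independently of the earlier choices. Finally, $n/\kappa=t^2/\Delta\ge\Delta$.

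Write each $\hat g_v$ as $g_v$ plus noise, and expand $Est$. Index the terms by the set $S$ of tables that contribute $g_v$.

*The term $S=L$.* This is a signed sum over the selections of one user per table that lie in a common cell. Joining selections always lie in a common cell and have sign $+1$, so they contribute $V_L$.

Every other selection has unequal keys on some edges, which we call violated. The signs of two such selections are uncorrelated unless they violate the same edges with the same unordered pairs of keys. Each component of the graph of satisfied edges touches a violated edge. Hence a selection is correlated with only $O(\Delta^{|L|})$ others. By (2), the second moment of this part is at most
$$O(\Delta^{|L|})\sum_c\mathbb E\prod_{v\in L}n_v(c)=O(t^{2|L|}\kappa^{\tau(L)}).$$

*A term $S\ne L$.* Let $c'$ range over bucket choices for the attributes of $L\setminus S$. Put $G(c')=\sum_{c\text{ extending }c'}\prod_{v\in S}g_v(c_v)$. The noise is independent across tables and uncorrelated within a table. The term therefore has second moment $O(t^{2|L\setminus S|})\sum_{c'}\mathbb E\,G(c')^2$.

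Fix $u\in L\setminus S$. Every $v\in S$ is adjacent to $u$, and the sign function of the edge $uv$ occurs exactly once in a selection for $S$. Correlated selections must therefore have the same key on each of these edges, which leaves at most $\Delta^{|S|}$ partners per selection. By (2), $\sum_{c'}\mathbb E\,G(c')^2=O(t^{2|S|}\kappa^{\tau(L)})$. ∎

**Step 3. The error bound.**

**Theorem 2.** The upper bound in Theorem 1(a) holds.

*Proof.* Answering zero has error at most $n\Delta^{k-1}\le t^k\kappa$. This gives the first term of the minimum, and also settles the cases $\tau_r=2$ and $\kappa<1$.

Otherwise take $L$ attaining $\tau_r<2$. Its tables are pairwise adjacent, since two nonadjacent tables form a packing of weight 2. Propagation with $m=1$ takes at most $r-1$ rounds and has $\lambda=\tilde O(t)$.

For the analysis, give the $i$-th user of one core table the open key $\lceil i/\Delta\rceil$, and let $\phi$ be the all-ones vector. Then $V=J$ and $\|\phi\|^2=\lceil n/\Delta\rceil$. Lemma 3 bounds the propagation error by $\tilde O(t^{k-1}\sqrt{n\Delta})=\tilde O(t^k\kappa^{1/2})$. By Lemma 4, the last round adds $\tilde O(t^k\kappa^{\tau_r/2})$. Since $\tau_r\ge1$, Markov's inequality completes the proof. ∎

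## V. CoreSketch+

Now let $\Delta\ge t$. As in [1], we treat frequent values separately.

### A. The framework of CoreSketch+

Order the tables so that $\{i,\dots,k\}$ is connected for every $i$. The *scaled value* of a network with $d$ tables is $\Delta^{k-d}$ times its value.

**Phase 1: publish the frequent parts.** Before step $i$, the network consists of the private tables $i,\dots,k$ and some nonnegative, $\Delta$-bounded public tables. Initially its scaled value is $J$.

Removing table $i$ leaves a component $C_i$ that contains $i+1,\dots,k$, where $C_k$ is empty. All other components are public. Fold each of these into table $i$ as follows. Multiply the weight of a tuple by the value of the component at that tuple's keys, divided by $\Delta$ for each table in the component. These factors lie in $[0,1]$, and the scaled value is unchanged.

For $i<k$, let $f$ be the weighted frequency tensor of table $i$ on its edges to $C_i$. One report gives $\|\hat f-f\|_\infty\le\theta=\tilde O(t)$ with probability $1-O(1/n)$. Set
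$$f^{\rm hi}=\max(\hat f-\theta,0),\qquad \phi=f-f^{\rm hi}.$$
Then $0\le f^{\rm hi}\le f$ and $0\le\phi\le\min(f,2\theta)$, so $\|\phi\|^2\le2n\theta$. Replace table $i$ by the public table $f^{\rm hi}$.

Let $V_i$ be the value of $C_i$ with anchor $\phi$, and let $w_k$ be the total weight of table $k$ after folding. Telescoping gives
$$J=\sum_{i<k}\Delta^{k-1-|C_i|}V_i+\Delta^{k-1}w_k. \tag{3}$$

**Phase 2: estimate all terms of (3) in parallel.** One report estimates $w_k$. For $V_i$, propagate in $C_i$ with $m=\lceil\Delta^2/t^2\rceil$ rows. The core is a single neighbour of table $i$, and its edge to table $i$ is the exit. This table then reports on the exit key, giving $\hat g_j$.

The quantity $\frac1m\sum_j\langle\phi_j,\hat g_j\rangle$ has the form $\langle\phi,\psi\rangle$ for a public tensor $\psi$. With probability $1-O(1/n)$ we have $\|\psi\|_\infty\le\lambda$. Table $i$ estimates $\langle f,\psi\rangle$ by one report with a constant key, after multiplying its weights by $\psi/\lambda$. The server subtracts $\langle f^{\rm hi},\psi\rangle$ and multiplies by $\lambda^{|C_i|-1}$.

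### B. Analysis of estimation error

**Theorem 3.** CoreSketch+ uses at most $2k-1$ rounds and attains the upper bound in Theorem 1(b).

*Proof.* Phase 1 takes $k-1$ rounds, and Phase 2 takes at most $k$. We have $m\le n$ and $\lambda=\tilde O(\Delta)$. Put $d=|C_i|$. Outside events of probability $O(1/n)$, the estimate of $V_i$ has three errors, with the following root mean squares.

- Propagation contributes $O(\|\phi\|\Delta\lambda^{d-1}/\sqrt m)=O(t\lambda^{d-1}\|\phi\|)$, by Lemma 3.
- The core's report contributes $O(t\lambda^{d-1}\|\phi\|)$, by Lemma 2.
- The report of table $i$ contributes $O(t\lambda^d)$.

The error in $w_k$ is $O(t)$. Substitute these bounds and $\|\phi\|=\tilde O(\sqrt{nt})$ into (3). ∎

## VI. Lower bounds

### A. Two tools

**Lemma 5.** Let users draw their tuples independently. Change the distribution of each user of one table by at most $\gamma\le1/4$ in total variation. Let $\Lambda$ be the resulting likelihood ratio of the transcript, and put $\delta=2\epsilon\gamma\sqrt n$. For $0<\omega\le\sqrt n$, under the original distribution,
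$$\Pr[\,|\ln\Lambda|>\omega\delta+\delta^2\,]\le2e^{-\omega^2/4}.$$

*Proof.* By (1), $\Lambda=\prod_{i\le n}(1+\delta_i)$, where $\delta_i$ is the relative change in the mean of $R_i(\pi,\cdot)$. We have $|\delta_i|\le(e^\epsilon-1)\gamma\le\delta/\sqrt n\le1/2$.

For $\mu\in[0,1]$, the product $\prod_i(1+\mu\delta_i)$ is the likelihood ratio obtained by mixing each user's two distributions, so its mean is 1. This mean is a polynomial in $\mu$, and hence equals 1 for all real $\mu$.

Take $\mu=\pm\omega/(2\delta)$, and use $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. We get $\mathbb E\exp(\mu\sum_i\delta_i)\le e^{\omega^2/4}$. Thus $|\sum_i\delta_i|\le\omega\delta$ except with probability $2e^{-\omega^2/4}$. Finally, $|\ln\Lambda-\sum_i\delta_i|\le\delta^2$. ∎

**Finner's inequality** [23]. On a product probability space, let each $f_v\ge0$ depend only on a set $S_v$ of coordinates. If $\alpha_v\ge0$ and $\sum_{v:A\in S_v}\alpha_v\le1$ for each coordinate $A$, then
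$$\mathbb E\prod_vf_v^{\alpha_v}\le\prod_v(\mathbb Ef_v)^{\alpha_v}.$$

### B. Frequencies below the noise level

**Theorem 4.** The lower bound in Theorem 1(a) holds, even for success probability $0.6$. If $\tau_r=2$ and $\Delta\le t/\ln^2n$, the error is $\Omega(n\Delta^{k-1})$, with no logarithmic loss.

By monotonicity in $\Delta$, we may assume that $\Delta\le t/\ln^2n$. Put
$$N=\lceil n/\Delta\rceil\ge\ln^2n,\qquad \eta=(\Delta/t)\ln n\le1/\ln n .$$
The proof has five steps. Step 1 constructs the instances, and Step 2 bounds the distinguishing advantage by a multilinear form. Step 3 limits what one round reveals about one table. Steps 4 and 5 bound the form.

**Step 1. The hard instances.** An *item* of table $v$ is a pair $(x,s)$, where $x$ assigns values in $[n^3]$ to the attributes of $v$, and $s$ is a sign. Each table has $3N$ items, and each of its users independently picks a uniform one. The user holds $x$ if $s=+1$. Otherwise it holds a dummy tuple whose values nobody else uses.

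In each table, $2N$ of the items are *masks*, which are independent and uniform. The remaining items form $N$ independent *slots*, each with one item per table. To generate a slot, draw a uniform value for each attribute of $Q$ and give every table its projection. The signs are uniform subject to having product $+1$ in an *even* slot, or $-1$ in an *odd* slot. Let $P_j$ be the distribution whose first $j$ slots are even and whose other slots are odd.

With probability $1-o(1)$, all independently drawn values are distinct, and every item is picked by between $\Delta/12$ and $\Delta$ users. The instance is then $\Delta$-bounded, and only slots whose signs are all $+1$ produce join results. Hence $J=0$ under $P_0$. Under $P_j$ with $j\to\infty$, we have $J\ge j2^{-k}(\Delta/12)^k$ with probability $1-o(1)$.

We will prove that the transcripts under $P_{j-1}$ and $P_j$ have total variation distance
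$$O\big(\eta^{k-\tau_r}N^{-\tau_r/2}\big). \tag{4}$$
Given (4), choose $j=\min\{N,\lfloor c_0\eta^{\tau_r-k}N^{\tau_r/2}\rfloor\}$ for a small constant $c_0$. Then $j\to\infty$, and the transcripts under $P_0$ and $P_j$ are within distance $0.1$. A protocol with success probability $0.6$ must therefore have error $\Omega(j\Delta^k)$. Substituting $N$ and $\eta$ gives Theorem 4.

**Step 2. A multilinear form.** Fix the public coins and all slots except the $j$-th. In the *reference experiment*, replace that slot by independent uniform items, one per table, which we call *special*. All expectations below refer to this experiment.

Call the first $N$ masks of each table *pinned*. Only the analysis uses this distinction. By (1), two facts hold conditionally on any prefix of the transcript.

- Different tables, including their users' coins, are independent.
- Within a table, the special item and the $2N$ masks are exchangeable.

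Divide the transcript into stages, with prefixes $\pi_0,\dots,\pi_T$. In Step 4 a stage is a round. In Step 5 it consists of the messages of one table in one round.

From now on, inner products and norms of functions are taken under the uniform probability measure. With $(x,s)$ the special item of $v$, define the function $Z_{v,i}$ by
$$\langle Z_{v,i},q\rangle=\mathbb E[\,s\,q(x)\mid\pi_i,\ \text{pinned masks of }v\,]\quad\text{for all }q.$$
Note that $Z_{v,0}=0$. For a uniform assignment $x$ to all attributes of $Q$, with projections $x_v$, put
$$F(Z_1,\dots,Z_k)=\mathbb E_x\prod_vZ_v(x_v).$$

Let $p_v$ be the posterior density of the special item of $v$, relative to the uniform distribution, given $\pi_T$ and the pinned masks. Then $Z_{v,T}(x)=\mathbb E_s[s\,p_v(x,s)]$. By Bayes' rule, making the slot even or odd gives the pair (transcript, pinned masks) the likelihood ratio
$$\mathbb E_{x,s}\Big[\big(1\pm\textstyle\prod_vs_v\big)\prod_vp_v(x_v,s_v)\Big]$$
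with respect to the reference experiment. The two ratios differ by $2F(Z_{1,T},\dots,Z_{k,T})$. So (4) will follow from
$$\mathbb E\,F(Z_{1,T},\dots,Z_{k,T})^2=O\big(\eta^{2(k-\tau_r)}N^{-\tau_r}\big). \tag{5}$$

**Step 3. What one stage reveals.** Consider the posterior densities of the special items given the whole transcript and *all* masks. Let $Y$ be their largest deviation from 1, over all tables and arguments. It is always at most polynomial in $n$.

Replacing a special item moves each user's distribution by at most $1/(3N)$. Apply Lemma 5 with $\omega=\ln n$, and take a union bound over the replacements. Except with negligible probability, all these likelihood ratios lie in $[e^{-\eta},e^\eta]$, and so $Y\le3\eta$.

Posteriors given less information are conditional expectations of these densities. In particular,
$$\|Z_{v,i}\|_\infty\le\mathbb E[\,Y\mid\pi_i,\ \text{pinned masks of }v\,]. \tag{6}$$

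Call $\pi_i$ *good* if $\mathbb E[Y^2\mid\pi_{i'}]\le10\eta^2$ for all $i'\le i$. By Doob's inequality for the martingale $\mathbb E[Y^2\mathbf 1\{Y>3\eta\}\mid\pi_i]$, all prefixes are good except with negligible probability, whatever $T$ is. Freeze all the $Z_{v,i}$ at the first prefix that is not good. This changes the left side of (5) negligibly.

Define $\nu_v$ by letting $\langle\nu_v,q\rangle$ be the average of $s\,q(x)$ over the $N$ unpinned masks of $v$. By exchangeability, $Z_{v,i}$ is the conditional expectation of $\nu_v$ given the frozen prefix and the pinned masks.

**Lemma 6.** For every good $\pi_i$ and every function $q$,
$$\mathbb E[\langle\nu_v-Z_{v,i},q\rangle^2\mid\pi_i]\le\frac8N\|q\|^2. \tag{7}$$
For every $\pi_i$, the increment $X=Z_{v,i+1}-Z_{v,i}$ satisfies
$$\mathbb E[\langle X,q\rangle^2\mid\pi_i]\le\frac8N\|q\|^2,\qquad \mathbb E[\|X\|_\infty^2\mid\pi_i]\le40\eta^2. \tag{8}$$

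*Proof.* Condition on a good $\pi_i$. Let $\psi_1,\dots,\psi_{2N}$ be the values of $s\,q(x)$ on the masks. Each mask has posterior density at most $1+\sqrt{10}\,\eta\le2$, so $\mathbb E\psi_1^2\le2\|q\|^2$.

The quantity $\langle Z_{v,i},q\rangle$ is the best mean-square predictor of the unpinned average from the pinned masks. It is therefore at least as accurate as the pinned average. By exchangeability, the mean squared difference of the two averages is
$$\frac2N\big(\mathbb E\psi_1^2-\mathbb E\psi_1\psi_2\big)\le\frac4N\mathbb E\psi_1^2 .$$
This proves (7).

The increment $X$ is a conditional expectation of $\nu_v-Z_{v,i}$, so Jensen's inequality gives the first bound in (8). The second follows from (6). If $\pi_i$ is not good, then $X=0$. ∎

**Step 4. Proof of (5) when $\tau_r>1$.** In this case $r<k$, since otherwise a single table would be an admissible set $L$. Write each $Z_{v,T}$ as the sum of its increments over the rounds. Then $F$ splits into $r^k=O(1)$ terms $F(X_1,\dots,X_k)$, where $X_v$ is the increment in some round $\rho(v)$. Fix one term.

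Divide every $X_v$ by $\sqrt{40}\,\eta$, and put $\beta=\min\{1,1/(5N\eta^2)\}$. Conditionally on $\pi_{\rho(v)-1}$, Lemma 6 gives
$$\mathbb E\|X_v\|_\infty^2\le1,\qquad \mathbb E\langle X_v,q\rangle^2\le\beta\|q\|^2. \tag{9}$$
It suffices to show that $\mathbb EF^2\le\beta^{\tau_r}$.

List the tables in any order of nondecreasing $\rho$. Given $\pi_{\rho(v)-1}$, the function $X_v$ depends only on the pinned masks and next messages of table $v$. The functions before it in the list depend only on the other tables. So (9) also holds conditionally on those functions.

Let $L$ be the set of tables that have no neighbour with larger $\rho$. From any table, moving repeatedly to a neighbour with larger $\rho$ reaches $L$ within $r-1$ steps. Hence $\tau(L)\ge\tau_r$.

*Case 1: $L$ contains two nonadjacent tables.* We can choose such tables $u,v$ with $\rho(v)$ maximal. Indeed, all tables with maximal $\rho$ belong to $L$, and a member of $L$ with smaller $\rho$ is adjacent to none of them. Choose the list so that $v$ is last and $u$ follows all its neighbours.

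Let $U$ be the average of $X_u\prod_{w\sim u}X_w$ over the attributes of $u$. It is a function of the other attributes. Let $R$ be the set of tables other than $u$, $v$ and the neighbours of $u$. Then $F=\langle X_v,q\rangle$, where $q$ does not involve $X_v$ and
$$\|q\|\le\|U\|\prod_{w\in R}\|X_w\|_\infty .$$

Take conditional expectations from the end of the list to its beginning. Table $v$ contributes a factor $\beta$. At table $u$, apply (9) for each value of the other attributes. This replaces $\|U\|^2$ by $\beta\prod_{w\sim u}\|X_w\|_\infty^2$. Every other table contributes at most 1. Thus $\mathbb EF^2\le\beta^2\le\beta^{\tau_r}$.

*Case 2: the tables of $L$ are pairwise adjacent.* Then $L$ is exactly the set of tables with maximal $\rho$. Condition on the prefix before that round and on the pinned masks outside $L$. The product $W=\prod_{w\notin L}X_w$ is now fixed, and the $X_v$ with $v\in L$ are independent. Since $\mathbb E\|W\|_\infty^2\le1$, it suffices to treat $|W|\le1$.

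Let $K_v(x,x')=\mathbb E[X_v(x)X_v(x')]$. By (9), this positive semidefinite kernel has $|K_v|\le1$, trace at most 1 and operator norm at most $\beta$. Its $L^2$ norm therefore satisfies $\|K_v\|^2\le\beta$. Moreover,
$$\mathbb EF^2=\mathbb E_{x,x'}\Big[W(x)W(x')\prod_{v\in L}K_v(x_v,x'_v)\Big].$$

Let $\alpha$ be a maximum packing of $L$. If all $\alpha_v\le1/2$, then $|K_v|\le(K_v^2)^{\alpha_v}$. Finner's inequality, with coordinates $(x_A,x'_A)$, gives $\mathbb EF^2\le\beta^{\tau(L)}$.

Otherwise some $v$ has $a:=\alpha_v>1/2$. By adjacency, every other $w\in L$ has $\alpha_w\le1-a$. Also $a<1$, because $\tau(L)>1$. Write an assignment as $(x,z)$, where $x$ covers the attributes of $v$. For fixed $z,z'$, define a kernel in $(x,x')$ by
$$G=W(\cdot,z)\,W(\cdot,z')\prod_{w\in L\setminus\{v\}}K_w .$$
Then $\mathbb EF^2=\mathbb E_{z,z'}\langle K_v,G\rangle$.

We bound $\langle K_v,G\rangle$ in two ways. First, $G=\mathbb E[U_z\otimes U_{z'}]$, where $U_z=W(\cdot,z)\prod_{w\in L\setminus\{v\}}X_w(\cdot,z)$ has $\mathbb E\|U_z\|^2\le1$. The operator norm bound gives $|\langle K_v,G\rangle|\le\beta$. Second, Cauchy–Schwarz gives $|\langle K_v,G\rangle|\le\beta^{1/2}\|G\|$. The geometric mean of these bounds, with weights $2a-1$ and $2-2a$, is
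$$|\langle K_v,G\rangle|\le\beta^a\|G\|^{2(1-a)}.$$

Put $f_w(z,z')=\mathbb E_{x,x'}K_w^2$. The numbers $\alpha_w/(1-a)$ are at most 1, and they satisfy the packing constraint at every attribute of $v$. Finner's inequality in $(x,x')$ gives $\|G\|^2\le\prod_wf_w^{\alpha_w/(1-a)}$. A second application, in $(z,z')$, gives
$$\mathbb EF^2\le\beta^a\,\mathbb E_{z,z'}\prod_wf_w^{\alpha_w}\le\beta^a\prod_w\|K_w\|^{2\alpha_w}\le\beta^{\tau(L)}\le\beta^{\tau_r}.$$

**Step 5. Proof of (5) when $\tau_r=1$.** Here the number of rounds is arbitrary. Let one table speak in each stage, so that only that table's function $Z$ changes.

Fix $v$. Let $q_i$ be the average of $\prod_{w\ne v}Z_{w,i}$ over the attributes outside $v$, so that $q_0=0$. Put
$$S_v=\sum_i\langle Z_{v,i}-Z_{v,i-1},\,q_{i-1}\rangle .$$
Telescoping gives $F(Z_{1,T},\dots,Z_{k,T})=\sum_vS_v$.

Let $e_i=\nu_v-Z_{v,i}$. Since $e_i$ and $q_i$ never change in the same stage, summation by parts gives
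$$S_v=\sum_i\langle e_{i-1},\,q_i-q_{i-1}\rangle-\langle e_T,q_T\rangle .$$

By the conditional independence of the tables, $q_i$ is a martingale for the filtration generated by $\pi_i$, all pinned masks, and all masks of $v$. The terms of the sum are therefore orthogonal. Given $\pi_{i-1}$, the functions $e_{i-1}$ and $q_i-q_{i-1}$ are independent, and the latter vanishes unless $\pi_{i-1}$ is good. By (7), the sum has second moment at most
$$\frac8N\sum_i\mathbb E\|q_i-q_{i-1}\|^2=\frac8N\,\mathbb E\|q_T\|^2 .$$
Given $\pi_T$, the functions $e_T$ and $q_T$ are also independent. So the same bound holds for $\mathbb E\langle e_T,q_T\rangle^2$, up to a negligible term from prefixes that are not good.

Finally, (6) and the inequalities of Hölder and Jensen give $\mathbb E\|q_T\|^2\le\mathbb EY^{2(k-1)}=O(\eta^{2(k-1)})$. This proves (5) and completes the proof of Theorem 4. ∎

### C. Frequencies above the noise level

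**Theorem 5.** Let $\Delta\ge t$. With any number of rounds, the error is $\Omega(t\Delta^{k-1})$. If some attribute occurs in exactly two tables, the error is also $\tilde\Omega(t\Delta^{k-2}\sqrt{nt})$.

*Proof.* For the first bound, give each of the tables $2,\dots,k$ exactly $\Delta$ copies of the all-ones tuple. Each user of table 1 holds that tuple independently, with probability either $0$ or $\gamma=t/(1000n)$. All other tuples are dummies.

Lemma 5 with $\omega=5$ shows that the two transcript distributions are within distance $0.03$. In the first case $J=0$. In the second, with probability $1-o(1)$, the instance is $\Delta$-bounded and $J=\Omega(t\Delta^{k-1})$.

For the second bound, let $A$ occur only in tables $u$ and $v$. Take an instance of the two-table join on $A$ with frequencies at most $t/\ln^2n$. By Theorem 4, estimating its size with probability $0.6$ requires error $\tilde\Omega(t\sqrt{nt})$.

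Publicly hash its values into $B=\lceil4n/\Delta\rceil$ blocks. Each user of $u$ and $v$ keeps its value of $A$, and sets its other attributes to the index of that value's block. The server simulates the remaining tables. For each block, each of them has $\lfloor n/B\rfloor=\Theta(\Delta)$ tuples with all attributes equal to the block index, and its other tuples are dummies.

A block has expected load at most $\Delta/4$, and each value contributes at most $\Delta/\ln^2n$. By a Chernoff bound, the new instance is $\Delta$-bounded with probability $1-o(1)$. By connectivity, its join size is exactly $\lfloor n/B\rfloor^{k-2}$ times the original one. The bound follows. ∎

Theorems 2–5 together prove Theorem 1.

## VII. Conclusion

When no value is more frequent than the noise level, the parameter $\tau_r$ determines the optimal $r$-round error of every connected natural join under LDP, up to logarithmic factors. An optimal strategy is to propagate towards a core and then sketch it. Above the noise level, separating the frequent values is optimal for chains, cycles, stars with distinct keys, and every other query with an attribute in exactly two tables.

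Two cases above the noise level remain open: protocols with fewer than $2k-1$ rounds, and queries in which every attribute occurs in at least three tables.
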